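# Exact error correction up to the storage capacity of Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent binary memories of any fixed activity $f\in(0,1)$, real symmetric zero-diagonal interactions, and free biases, we determine the storage capacity $\alpha_2(f)$. We prove that it is also the capacity for worst-case error correction. With $m=\lfloor\alpha n\rfloor$ memories,

$$
\begin{aligned}
\alpha<\alpha_2(f):&\quad \mathbb P\{\text{one network corrects any }\rho n\text{ errors in every memory}\}\to1,\\
\alpha>\alpha_2(f):&\quad \mathbb P\{\text{some network stores the memories strictly}\}\to0 .
\end{aligned}
$$

Here $\rho=\rho(\alpha,f)>0$ is not quantified. Recovery is exact. It takes $O(\log n)$ parallel steps, and it also occurs under every asynchronous order that updates each neuron infinitely often. The capacity is explicit, with $\alpha_2(1/2)=1.6318\ldots$. Without symmetry, the statements on storage and parallel recovery hold at Gardner's capacity $\alpha_1(f)$. The two capacities are asymptotically equal as $f\to0$. The main new estimate is an uncertainty principle in nuclear norm. It turns an approximate network into an exact one by a correction of small operator norm.

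## Contents

1. The problem and the result
2. Assessment of earlier work
3. Published inputs
4. New estimate I: a nuclear-norm uncertainty principle
5. New estimate II: primal and dual certificates in a limit space
6. New estimate III: operator-norm control of the residual
7. Closing the argument below capacity
8. Closing the argument above capacity
9. The sparse limit
10. Limits and next steps

## 1 The problem and the result

Let $S\in\{-1,1\}^{n\times m}$ have independent entries, each equal to $1$ with probability $f$. The memories are the columns of $S$. A *network* is a pair $J\in\mathbb R^{n\times n}$, $h\in\mathbb R^n$ with $J_{ii}=0$. It *stores* the memories if

$$S_{i\mu}\big((JS)_{i\mu}+h_i\big)>0\qquad\text{for all }i,\mu .$$

Updating neuron $i$ in state $x$ replaces $x_i$ by the sign of $(Jx+h)_i$. A zero field leaves $x_i$ unchanged. The network *corrects $k_0$ errors* if one parallel update takes every state at Hamming distance $k\le k_0$ from any memory to within distance $k/4$ of that memory. The errors may therefore be chosen with full knowledge of $S$, $J$ and $h$.

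Two classes of networks are treated together. For $\nu=1$ every network is *admissible*. For $\nu=2$ only those with $J=J^\top$ are.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $r(\tau)=\varphi(\tau)-\tau\Phi(-\tau)$ decreases from $\infty$ to $0$. For $\alpha>1$, define $\tau_+,\tau_-$ by

$$f\,r(\tau_+)=(1-f)\,r(\tau_-),\qquad f\,\Phi(-\tau_+)+(1-f)\,\Phi(-\tau_-)=\delta:=\frac1{\nu\alpha}. \tag{1}$$

The first equation describes a curve along which both coordinates increase from $-\infty$ to $\infty$, so the solution is unique. Put

$$R=r(\tau_+)+r(\tau_-),\qquad \Sigma=\tau_++\tau_-,\qquad D(\alpha)=(\nu-1)R-(1-1/\alpha)\Sigma. \tag{2}$$

As $\alpha$ grows, $R$ decreases and $\Sigma$ increases to $\infty$. The function $D$ is positive near $\alpha=1$ and wherever $\Sigma<0$. Once $\Sigma\ge0$, it decreases strictly to $-\infty$. It therefore has a unique zero in $(1,\infty)$, denoted $\alpha_\nu(f)$.

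**Theorem 1.1.** *Fix $f\in(0,1)$, $\nu\in\{1,2\}$ and $\alpha>0$, and let $m=\lfloor\alpha n\rfloor$.*

*(a) If $\alpha<\alpha_\nu(f)$, there is $\rho>0$ such that, with probability tending to one, some admissible network stores the memories and corrects $\rho n$ errors. Every state within distance $\rho n$ of a memory reaches it in $\lceil\log_4n\rceil$ parallel steps. If $\nu=2$, such a state also reaches the memory under any sequence of single-neuron updates in which each neuron occurs infinitely often.*

*(b) If $\alpha>\alpha_\nu(f)$, then with probability tending to one no admissible network stores the memories.*

For unbiased memories, (1) and (2) give $\alpha_1=2$ and

$$\boxed{\alpha_2(1/2)=\frac1{2\Phi(-\tau_*)}=1.6318\ldots,\qquad \tau_*\Phi(\tau_*)=\varphi(\tau_*).}$$

Section 9 shows that both capacities are asymptotic to $1/(2f\log(1/f))$ as $f\to0$.

The proof of (a) builds $J=J_0+J_1$. The matrix $J_0$ nearly stores the memories, and all its small principal submatrices have small norm (Sections 5–6). The correction $J_1$ enforces every constraint and has small operator norm (Section 4). The two parts of the theorem are assembled in Sections 7 and 8.

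## 2 Assessment of earlier work

### 2.1 What was available

| Work | Contribution | What it leaves open |
|---|---|---|
| Komlós–Paturi [KP] | For $f=1/2$, Hopfield's Hebbian weights [Ho] correct a linear number of arbitrary errors when $m<n/(4\log n)$. | At small linear loads the dynamics only comes close to the memory. |
| Cover [C], Gardner [G], Shcherbina–Tirozzi [ST] | Capacity two without symmetry, a replica derivation of $\alpha_1(f)$, and a rigorous theory for unbiased patterns. | These results concern fixed points and margins. |
| Kepler–Abbott [KA] | Basins of attraction from a calculation of the first step. | The cues are random. |
| Gardner–Gutfreund–Yekutieli [GGY] | Symmetric capacity under strong dilution. | Full connectivity; see [A]. |
| Hillar–Sohl-Dickstein–Koepsell [H], and the note [S] | For symmetric unbiased storage, the bounds $1$ and $2$, then the upper bound $1.999999$. | The threshold, biased memories, and retrieval near capacity. |

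The note [S] is the starting point of this work. It proposes a constructive positive dual as a route to a substantial upper bound, and Section 8 follows that route. Its finite certificates show storage at load $1.598$ and failure at load $1.695$, on either side of $\alpha_2(1/2)$. No theorem of [S] is used.

A positive margin with weights of size $O(n^{-1/2})$ directly gives correction of only order $\sqrt n$ arbitrary errors. We know of no published proof of exact recovery from a linear number of arbitrary errors at a load above one, with or without symmetry. We also know of no published formula for $\alpha_2(f)$.

### 2.2 What is borrowed

Section 5 uses the calculus of graph matrices. Its Gaussian and Hermite structure is modeled on Jones–Pesenti [JP], and its concatenation rule on Potechin–Xu [PX]. The fixed-point construction, including the subtraction of a scalar from a projection, has a spectral counterpart in the work of de la Cerda, Potechin, Tulsiani and Xu on ellipsoid fitting [CPTX].

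Repairing an approximate solution by splitting a dual vector into sparse and flat parts also occurs in ellipsoid fitting [MW, KS]. The passage from an uncertainty principle to a bounded representation follows Kashin and Lyubarskii–Vershynin [LV]. The rank-by-rank count of subspaces spanned by sparse vectors was suggested by work on tensor codes [KaP]. The final contraction argument is that of expander codes [SS].

## 3 Published inputs

Discarding memories preserves (a), so assume $\alpha>1$. Constants $c,C>0$ depend only on $\alpha,f,\nu$. Standardize the memories by

$$X_{i\mu}=\frac{S_{i\mu}-(2f-1)}{2\sqrt{f(1-f)}} .$$

These entries have mean zero, variance one, and the signs of $S$. Their two values differ by $d_f=(f(1-f))^{-1/2}$. Since the biases are free, we may standardize all states in this way and write the fields as $JX+h\mathbf 1^\top$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the product $\odot$ are entrywise. We write $\operatorname{rms}$ for the root mean square of the entries and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Except with exponentially small probability, $\|X\|\le C\sqrt n$.

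### 3.1 Concentration

Talagrand's inequality [Ta] states that a convex $1$-Lipschitz function $Z$ of $X$ satisfies $\mathbb P\{|Z-\mathbb EZ|>t\}\le2e^{-ct^2}$.

For an arbitrary function $Z$, let $\Delta_aZ$ be its change when entry $a$ of $X$ is switched to its other value. Put $V_+(Z)=\sum_a(-\Delta_aZ)_+^2$. By [BBLM, Theorem 2],

$$\|(Z-\mathbb EZ)_+\|_{L^q}\le C\sqrt q\,\big\|V_+(Z)^{1/2}\big\|_{L^q},\qquad q\ge2. \tag{3}$$

### 3.2 Smallest singular value

Fix $\lambda>1$. Let $Y$ be an $N\times k$ matrix of independent copies of $X_{11}$, with $N\ge\lambda k$ and $N$ large. Tikhomirov [Ti] gives $u,v>0$, depending only on $\lambda$ and $f$, such that for every deterministic $B$,

$$\mathbb P\{\sigma_k(Y+B)\le u\sqrt N\}\le e^{-vN}. \tag{4}$$

### 3.3 Sign patterns and column selection

By Warren's theorem [W], $N\ge d$ real polynomials of degree at most two in $d$ variables have at most $(CN/d)^d$ sign vectors, zeros included.

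By [GS], every matrix $G$ has at most $2k$ columns whose span $U$ satisfies

$$\|G-P_UG\|_F^2\le2\sum_{j>k}\sigma_j(G)^2. \tag{5}$$

## 4 New estimate I: a nuclear-norm uncertainty principle

Call an $n\times m$ matrix *$p$-sparse* if each row and each column has at most $pn$ nonzero entries. Put $\mathcal LG=GX^\top+XG^\top$.

**Theorem 4.1.** *There are $p,c>0$ such that, with probability tending to one, every $p$-sparse $G$ satisfies*

$$\|\mathcal LG\|_*\ge c\sqrt n\,\|G\|_* .$$

A direct union bound fails, because a matrix of rank $K$ only has concentration of order $e^{-cKn}$. We isolate one range of singular values at a time and show that its entropy is a small multiple of $Kn$.

### 4.1 Nets at one scale

**Lemma 4.2.** *Let $F:\mathbb R^d\to\mathbb R^N$ be polynomial of degree at most two, with $1\le d\le N$. Let $B\ge1$ and $0<\varepsilon<1/2$. The part of its image in the centered ball of radius $B\sqrt N$ is covered by*

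$$\exp\Big(d\log\frac{CB^2N}{\varepsilon^4d}+C\varepsilon N\Big)$$

*balls of radius $\varepsilon\sqrt N$.*

*Proof.* Round each coordinate toward zero to a multiple of $\varepsilon$, and count the results. Put $\Lambda=B^2/\varepsilon^3$. The signs of at most $CB^2N/\varepsilon^4$ polynomials $F_i-t$ determine which coordinates have modulus at most $\Lambda$, and their rounded values. Warren's theorem gives the first term.

The other coordinates have total modulus at most $B^2N/\Lambda=\varepsilon^3N$. After rounding they form $\varepsilon$ times an integer vector of $\ell^1$ norm at most $\varepsilon^2N$. There are at most $e^{C\varepsilon N}$ such vectors. □

For $M\ge1$ define

$$\chi_M(\sigma)=\min\{(\sigma-1)_+,M\},\qquad \Theta(G)=\sum_j\min\{\sigma_j(G)^{1/2},\sigma_j(G)^{3/2}\}.$$

Let $\chi_M(G)$ be obtained by applying $\chi_M$ to the singular values. If $\Pi_t$ is the nearest-point map onto the operator-norm ball of radius $t$, then $\chi_M=\Pi_M\circ(I-\Pi_1)$. Hence $\chi_M$ is $1$-Lipschitz in Frobenius norm, and $\chi_1=\Pi_1\circ\chi_M$.

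**Lemma 4.3.** *Given $M,R_0\ge1$ and $\varepsilon>0$, there is $p>0$ with the following property. For large $n$ and every integer $1\le K\le R_0n$, the set*

$$\{\chi_M(G):G\text{ is $p$-sparse},\ \Theta(G)\le K\}$$

*is covered by $e^{\varepsilon Kn}$ Frobenius balls of radius $\varepsilon\sqrt K$.*

*Proof.* Centers may always be moved into the covered set at the cost of doubling the radius.

*Small $K$.* Let $k=R_1K$, where $R_1$ is a large integer. Then $\sigma_k(G)\le R_1^{-2/3}$, so $\sum_{j>k}\sigma_j(G)^2\le R_1^{-1/3}K$. Apply (5) to $G$ and $G^\top$. This gives a span $U$ of at most $2k$ columns and a span $U'$ of at most $2k$ rows with

$$\|G-P_UGP_{U'}\|_F\le3R_1^{-1/6}\sqrt K\le\tfrac12\varepsilon\sqrt K .$$

Write $\chi_M(P_UGP_{U'})=O_1HO_2^\top$. Here $H$ is $2k\times2k$ with $\|H\|\le M$, and $O_1,O_2$ are orthonormal bases of $U,U'$ padded with zero columns.

Each $O_i$ is the product of a matrix with at most $pn$ nonzero entries per column and a $2k\times2k$ matrix. There are at most $\exp(Ckn\,p\log(1/p))$ supports. For each support, $O_i$ is a quadratic function of at most $2kpn+4k^2$ variables.

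Given $\varepsilon'>0$, apply Lemma 4.2 to $\sqrt n\,O_1$ and $\sqrt m\,O_2$ with $B=1$. If $p$ and $k/n$ are small enough, each family of matrices $O_i$ is covered by $e^{\varepsilon'kn}$ balls of radius $\varepsilon'\sqrt k$. For $H$ the volume bound gives $(CM/\varepsilon')^{4k^2}\le e^{\varepsilon'kn}$ balls of that radius. The products are then covered by $e^{3\varepsilon'kn}$ balls of radius $CM\varepsilon'\sqrt k$. Taking $\varepsilon'$ small proves the claim for $K\le\zeta n$, with some $\zeta=\zeta(M,\varepsilon)>0$.

*Large $K$.* Let $\zeta n<K\le R_0n$ and $k=\lceil\zeta'n\rceil$, with $\zeta'$ small. Remove the top $k$ singular components of $G$ to obtain $G'$. Then

$$\|G'\|\le(R_0/\zeta')^2,\qquad\|\chi_M(G)-\chi_M(G')\|_F\le M\sqrt k .$$

There are at most $\exp(Cn^2p\log(1/p))$ supports for $G$. For each of them, $G'$ is a quadratic function of at most $pn^2+k(n+m)$ variables. Apply Lemma 4.2 to $\sqrt m\,G'$ with $B=(R_0/\zeta')^2$ and accuracy $\varepsilon'$. For $p\le\zeta'$ this covers the matrices $G'$ by

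$$\exp\Big(Cn^2\big[\zeta'\log(CR_0/(\varepsilon'\zeta'))+\varepsilon'\big]\Big)$$

balls of radius $\varepsilon'\sqrt n$. Choose $\varepsilon'$ small in terms of $\varepsilon$ and $\zeta$, and then choose $\zeta'$. □

### 4.2 A uniform bilinear bound

For every fixed $M\ge1$ there is $p>0$ such that, with probability tending to one, every $p$-sparse $G$ satisfies

$$\langle\mathcal LY,\mathcal LZ\rangle\ge2n\langle Y,Z\rangle-2n\,\Theta(G),\qquad Y=\chi_M(G),\quad Z=\chi_1(G). \tag{6}$$

To prove this, assume $Y\ne0$. Then $\Theta(G)\ge1$, so $K=\lceil\Theta(G)\rceil\le2\Theta(G)$. Both $Y$ and $Z$ have rank at most $K$. On the event $\|X\|\le C\sqrt n$ we have $|\langle\mathcal LY,\mathcal LZ\rangle|+2n\langle Y,Z\rangle\le CMn^2$. Only $K\le CMn$ therefore needs attention.

For fixed $H$, direct expansion gives $\mathbb E\|\mathcal LH\|_F^2=(2n+2)\|H\|_F^2$. The function $X\mapsto\|\mathcal LH\|_F$ is convex and $2\|H\|$-Lipschitz. Thus, for $H=Y\pm Z$, fixed $\varepsilon_1>0$ and large $n$,

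$$\big|\,\|\mathcal LH\|_F-\sqrt{2n+2}\,\|H\|_F\big|\le\varepsilon_1\sqrt{nK}$$

except with probability $2\exp(-c\varepsilon_1^2nK/M^2)$.

Take a union bound over $K$ and over the nets of Lemma 4.3, with $\varepsilon$ much smaller than $\varepsilon_1^2/M^2$. Since $Z=\Pi_1Y$, the estimate extends from the nets to all $G$, with $2\varepsilon_1$ in place of $\varepsilon_1$. Polarization gives

$$|\langle\mathcal LY,\mathcal LZ\rangle-(2n+2)\langle Y,Z\rangle|\le CM\varepsilon_1nK .$$

Choosing $\varepsilon_1$ small proves (6).

### 4.3 Integrating over scales

*Proof of Theorem 4.1.* All constants in this proof are independent of $M$. Put $W=\mathcal LG/\sqrt n$, and let $n_G(t)$ count the singular values of $G$ above $t$.

The difference $G-Y$ is a matrix of norm at most one plus a matrix of rank at most $n_G(M)$. Weyl's inequalities give

$$\sigma_{j+2n_G(M)}(\mathcal LY/\sqrt n)\le\min\{\sigma_j(W)+C,\,CM\}\le C\big(1+\chi_M(\sigma_j(W))\big).$$

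The first $2n_G(M)$ singular values of $\mathcal LY/\sqrt n$ are at most $CM$. The matrix $\mathcal LZ/\sqrt n$ has norm at most $C$ and rank at most $2n_G(1)$. By von Neumann's trace inequality,

$$\frac1n\langle\mathcal LY,\mathcal LZ\rangle\le C\Big(\sum_j\chi_M(\sigma_j(W))+M\,n_G(M)+n_G(1)\Big).$$

Also $\langle Y,Z\rangle\ge\sum_j\chi_M(\sigma_j(G))-n_G(1)$, and $n_G(1)\le\Theta(G)$. Combining these with (6),

$$\sum_j\chi_M(\sigma_j(G))\le C\Big(\sum_j\chi_M(\sigma_j(W))+M\,n_G(M)+\Theta(G)\Big).$$

Apply this to $G/t$ and integrate over $t\in(0,\infty)$. For one singular value $\sigma$,

$$\int_0^\infty\chi_M(\sigma/t)\,dt=\sigma\log(M+1),$$

while the last two terms contribute $\sigma$ and $4\sigma$. Hence

$$\log(M+1)\,\|G\|_*\le C\log(M+1)\,\|W\|_*+5C\|G\|_* .$$

Fix $M$ with $\log(M+1)\ge10C$, and take the corresponding $p$. □

### 4.4 Exact repair

**Corollary 4.4.** *With probability tending to one, every $n\times m$ matrix $E$ admits a symmetric zero-diagonal $J_1$ with*

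$$\|J_1\|\le C\|E\|/\sqrt n,\qquad\|J_1X-E\|_\infty\le C\|E\|/\sqrt n .$$

*Proof.* Given any $G$, keep the $\lfloor pn\rfloor$ largest entries in each row, and then the $\lfloor pn\rfloor$ largest survivors in each column. The result is $p$-sparse. The part discarded from a row or column has Euclidean norm at most $C/\sqrt n$ times the $\ell^1$ norm of that row or column. The whole discarded matrix therefore has nuclear norm at most $C\|G\|_1/\sqrt n$. Theorem 4.1 gives

$$\sqrt n\,\|G\|_*\le C\big(\|\mathcal LG\|_*+\|G\|_1\big).$$

Now $\|\mathcal LG\|_*=2\langle G,QX\rangle$ for some symmetric $Q$ of norm at most one. Deleting the diagonal of $Q$ leaves a matrix of norm at most two and changes this expression by at most $C\|G\|_1$. Hence the compact convex set

$$\{JX+B:\ J=J^\top,\ J_{ii}=0,\ \|J\|\le1,\ \|B\|_\infty\le1\}$$

has support function at least $c\sqrt n\,\|G\|_*$. It therefore contains the operator-norm ball of radius $c\sqrt n$. □

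## 5 New estimate II: primal and dual certificates in a limit space

### 5.1 Diagrams

A *diagram* is a simple bipartite graph, with neuron vertices and memory vertices, and with two ordered terminals. The first terminal is a neuron. We use the following recursively defined diagrams, up to isomorphisms fixing the terminals.

- A *letter* is the single edge $e$ or a bundle. It has one terminal of each type.
- A *word* is a nonempty sequence of letters joined in series. The vertex types determine the direction of each letter.
- A *strand* is a word of length at least two.
- A *bundle* joins at least two pieces in parallel. At most one piece is $e$, and the others are strands of odd length.

The junctions of a word are exactly the vertices separating its terminals, so a word determines its letters. The interior of a strand is connected.

For a diagram $w$, let $Z_w(x,y)$ be the sum of $\prod_{\text{edges}}X_{i\mu}$ over injective labelings with terminal labels $x,y$. Normalize by $n^{-1/2}$ for each internal neuron, by $m^{-1/2}$ for each internal memory, and by $|\operatorname{Aut}w|^{-1/2}$. Odd words give $n\times m$ matrices. Even words give $n\times n$ matrices with zero diagonal, and transposition reverses the word.

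Let $\mathcal H$ and $\mathcal E$ be the Hilbert spaces whose orthonormal bases are the odd and the even words. Identify $e$ with a variable $\xi$ distributed as $X_{11}$, and put $s=\operatorname{sign}\xi$. Identify the odd strands with independent standard Gaussians, independent of $\xi$. Identify a bundle with the product of the normalized Hermite polynomials given by the multiplicities of its strands, times $\xi$ if it contains $e$.

These products are an orthonormal basis for the centered square-integrable functions of $s$ and the Gaussians. So $\mathcal H$ is that space, and

$$\mathcal H=\mathbb R\xi\oplus\mathcal G\oplus\mathcal B,$$

where $\mathcal G$ is the Gaussian space spanned by strands and $\mathcal B$ is spanned by bundles. The constant $1$ corresponds to the all-ones matrix.

Extend $Z$ linearly to finite combinations. A sequence $Y$ of random matrices with polynomially bounded entries has *limit* $y$ if

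$$\limsup_n\mathbb E\operatorname{rms}(Y-Z_{y'})^2\to0\quad\text{as finite combinations }y'\to y .$$

Put $\gamma=\alpha^{-1/2}$. Let $w^-$ be $w$ with a final $e$ removed, and set $w^-=0$ if $w=e$ or $w$ does not end in $e$. Define $A:\mathcal E\to\mathcal H$ and its adjoint by

$$Aw=we+\gamma w^-,\qquad A^*w=\gamma\,we+w^- .$$

**Lemma 5.1.** *Let $Y$ have limit $y\in\mathcal H$, and let the zero-diagonal square matrix $B$ have limit $j\in\mathcal E$.*

1. *$\mathbb E\operatorname{rms}(Y)^2\to\|y\|^2$ and $\mathbb E\operatorname{rms}(B)^2\to\|j\|^2$. The row means of $Y$ tend to zero in mean square.*
2. *$BX/\sqrt n$ has limit $Aj$. The off-diagonal part of $\sqrt n\,YX^\top/m$ has limit $A^*y$.*
3. *If $\theta(\pm1,\cdot)$ are Lipschitz, the entrywise image $\theta(S,Y)$ has limit $\theta(s,y)$.*

*Proof.* Since $\|X\|\le C\sqrt n$ outside an exponentially unlikely event, it suffices to treat finite combinations.

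Consider an unnormalized injective sum for a simple graph with $I$ internal vertices, of which $I_0$ are isolated. Two labelings are uncorrelated unless they use the same edges. The sum therefore has $L^2$ norm

$$O\big(n^{(I+I_0)/2}\big). \tag{7}$$

Multigraphs reduce to this case, because $\xi^k=a_k+b_k\xi$ with $a_2=1$. Each multiple edge is either deleted or made simple.

Expand a product of strands with common terminals according to the coincidences among their internal vertices. By (7), a class of $k$ coinciding vertices has weight $n^{(1-k)/2}$, or $n^{(2-k)/2}$ if it becomes isolated. A singleton is never isolated. Up to $O(n^{-1/2})$ in $L^2$, only patterns consisting of singletons and isolated pairs survive.

If a pair is isolated, its two vertices have the same neighbors. By connectedness, it belongs to an isomorphism between two whole strands. The product is thus the sum over partial matchings of equal strands, with the unmatched strands joined in parallel. This is Wick's formula.

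Taking expectations shows that the strands at a fixed entry converge in joint moments to independent standard Gaussians. The odd ones are independent of that entry of $X$. Inverting Wick's formula shows that each bundle equals its Hermite product up to $o(1)$ in $L^2$. This proves the norm statements. Moment convergence to this law also gives convergence of expectations of continuous functions of polynomial growth, which proves part 3. The row means are $O(n^{-1/2})$ in $L^2$ by (7), with the second terminal counted as internal.

For part 2, multiplication appends an edge to $w$. If the new terminal has a new label, we obtain $we$. Otherwise it coincides with an internal vertex. By (7), such a term is negligible unless the old terminal becomes isolated. This happens exactly when the new edge doubles a final letter $e$, and the result is $w^-$. The normalizations give the stated coefficients. □

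### 5.2 The space of fields

Let $\mathcal J=\mathcal E$ if $\nu=1$, and let $\mathcal J$ be the reversal-invariant part of $\mathcal E$ if $\nu=2$. Since $\|Aj\|\ge(1-\gamma)\|j\|$, the space $\mathcal V=A\mathcal J$ is closed. Let $P$ be the orthogonal projection onto it.

The operators $A$, $A^*$ and reversal preserve the span of the paths $e^k$. For each bundle $\beta$, they also preserve the span of the words $e^a\beta e^b$, and their action there does not depend on $\beta$.

Within the span of the odd paths, the orthogonal complement of $\mathcal V$ is spanned by

$$d_0=\sum_{k\ge0}(-\gamma)^ke^{2k+1}=\xi+\frac{g_0}{\sqrt{\alpha-1}},$$

where $g_0\in\mathcal G$ is a unit vector. Consequently

$$\alpha P\xi=\xi-\sqrt{\alpha-1}\,g_0. \tag{8}$$

**Lemma 5.2.** *For $\eta\in\mathcal B$ we have $P\eta=\delta\eta+U\eta$. Here $U\eta\in\mathcal G$ is orthogonal to all paths, and $\|U\eta\|^2=\delta(1-\delta)\|\eta\|^2$.*

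*Proof.* By the invariance just noted, it suffices to show $\langle\beta,P\beta\rangle=\delta$ for one bundle $\beta$.

For $\nu=1$, the words $\beta e^b$ span an invariant subspace. In its odd part, the complement of $\mathcal V$ is spanned by $\sum_k(-\gamma)^k\beta e^{2k}$. This gives $\langle\beta,P\beta\rangle=\gamma^2$.

For $\nu=2$, identify $e^a\beta e^b$ with $u_a\otimes u_b$, where $(u_a)_{a\ge0}$ is orthonormal and $u_{-1}=0$. Let $T_0$ and $T_1$ be the restrictions of $u_b\mapsto u_{b+1}+\gamma u_{b-1}$ to even and to odd indices.

A reversal-invariant vector is determined by its part with $a$ even and $b$ odd. On that part $A$ acts as the pair $(I\otimes T_1,\ T_0\otimes I)$, with orthogonal ranges and with the tensor factors exchanged in the second. Since $T_1^*u_0=\gamma u_1$,

$$\langle\beta,P\beta\rangle=\gamma^2\big\langle u_0\otimes u_1,\ (T_0^*T_0\otimes I+I\otimes T_1^*T_1)^{-1}u_0\otimes u_1\big\rangle .$$

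Both $T_1^*T_1$ and $T_0T_0^*$ are tridiagonal with entries $\gamma,1+\gamma^2,\gamma$, so they are equal. Also $u_1=T_0u_0$. If $\mu$ is the spectral measure of $T_0^*T_0$ at $u_0$, then that of $T_1^*T_1$ at $u_1$ is $y\,\mu(dy)$. Hence

$$\langle\beta,P\beta\rangle=\gamma^2\iint\frac y{x+y}\,\mu(dx)\,\mu(dy)=\frac{\gamma^2}2.\qquad\square$$

### 5.3 Two explicit witnesses

**Proposition 5.3.** *(a) If $1<\alpha<\alpha_\nu(f)$, there are $\kappa>0$ and $v\in\mathbb R\oplus\mathcal V$ with $sv\ge\kappa$.*

*(b) If $\alpha>\alpha_\nu(f)$, there are $\kappa>0$ and $y\in\mathcal H$ with $y\perp\mathcal V$ and $sy\ge\kappa$.*

*Proof.* For a unit vector $x\in\mathcal G$ and $t\ge0$, consider respectively

$$v=s(sx+\tau_s)_++t\xi,\qquad y=s(sx-\tau_s)_++t\xi .$$

The first equation of (1) says that $\mathbb Ey=0$. By Gaussian integration by parts, either function decomposes as

$$\text{constant}+a\xi+bx+\eta(x),\qquad\eta(x)\in\mathcal B,$$

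where $b$ is the probability that the hinge is active. The numbers $a$, $b$ and $\|\eta\|$ do not depend on $x$. Define

$$\Psi(x)=b^{-1}\big(c_1a\,g_0+c_2\,U\eta(x)\big),$$

with the following parameters.

| Case | $b$ | $a$ | $c_1$ | $c_2$ |
|---|---|---|---|---|
| (a) | $1-\delta$ | $\sqrt{f(1-f)}\,(R+\Sigma)+t$ | $-\sqrt{\alpha-1}$ | $1/\delta$ |
| (b) | $\delta$ | $\sqrt{f(1-f)}\,R+t$ | $1/\sqrt{\alpha-1}$ | $-1/(1-\delta)$ |

At a fixed point of $\Psi$, Lemma 5.2 and (8) give respectively

$$v=\mathbb Ev+P(\alpha a\xi+\eta/\delta),\qquad y=a\,d_0+\frac{\eta-P\eta}{1-\delta}. \tag{9}$$

It therefore suffices to find a fixed point with $t>0$.

Put $k=c_2^2\delta(1-\delta)$. The map $\Psi$ preserves the unit sphere exactly when

$$b^2-c_1^2a^2-k\|\eta\|^2=0. \tag{10}$$

For a standard normal $g$, the variable $(g\pm\tau)_+$ has variance $\Phi(\pm\tau)-r(\tau)(r(\tau)+\tau)$. By (1), both cases therefore have

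$$\|\eta\|^2=\delta(1-\delta)-f(1-f)R(R+\Sigma).$$

At $t=0$, the left side of (10) is respectively

$$\alpha f(1-f)(R+\Sigma)\,D(\alpha),\qquad-\frac{\alpha f(1-f)R\,D(\alpha)}{(\nu\alpha-1)(\alpha-1)}.$$

Since $R>0$ and $R+\Sigma>0$, each is positive in the case where it is used.

For unit $x,x'\in\mathcal G$ and Lipschitz $F$, the Hermite expansion and the inequality $1-q^j\le j(1-q)$ on $[-1,1]$ give

$$\mathbb E(F(x)-F(x'))^2\le\mathbb EF'(g)^2\,\|x-x'\|^2 .$$

Apply this conditionally on $s$ and remove the Gaussian component. We get $\|\eta(x)-\eta(x')\|^2\le b(1-b)\|x-x'\|^2$. Thus $\Psi$ has squared Lipschitz constant at most $k(1-b)/b$, which equals one at the tabulated values.

Keeping $\delta,c_1,c_2$ fixed, move $(\tau_+,\tau_-)$ slightly along the first curve in (1), in the direction that increases $b$. The Lipschitz constant falls below one, and the left side of (10) stays positive at $t=0$. Now raise $t$, which changes only $a$, until (10) holds. The contraction principle gives the fixed point. □

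## 6 New estimate III: operator-norm control of the residual

Proposition 5.3(a) gives approximations in mean square. Corollary 4.4 needs operator norms, and this section supplies them.

### 6.1 Regular programs

A *program* is a matrix function of $X$ obtained from $X$ by a fixed finite number of the following operations.

1. Linear combination with fixed coefficients, and transposition of a square matrix.
2. The two multiplications in Lemma 5.1(2).
3. Passage from an $n\times m$ matrix $Y$ to $\theta(S,Y)$ minus the mean of its entries. Here $\theta(\pm1,\cdot)$ are bounded, with two bounded derivatives.

Programs commute with permutations of neurons and of memories. Each has a limit in $\mathcal H$ or $\mathcal E$.

For a matrix function $Y$, define its discrete Jacobian $\nabla Y$ as the operator $H\mapsto(\langle H,\Delta_aY\rangle)_a$ between Euclidean spaces. For $\ell\ge1$, call $Y$ *$\ell$-regular* if, for large $n$,

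$$\big\|\,1+\|Y\|/\sqrt n+\|\nabla Y\|\,\big\|_{L^q}\le(2q/n)^\ell\qquad\text{for all }q\ge n .$$

By (3), for every fixed $H$ and $q\ge2$,

$$\|\langle H,Y-\mathbb EY\rangle\|_{L^q}\le C\sqrt q\,\|H\|_F\,\big\|\|\nabla Y\|\big\|_{L^q}. \tag{11}$$

Apply this to $H=uv^\top$, with $u,v$ in $1/4$-nets of the spheres. There are at most $9^{n+m}$ pairs, so

$$\big\|\|Y-\mathbb EY\|\big\|_{L^q}\le C\sqrt q\,\big\|\|\nabla Y\|\big\|_{L^q},\qquad q\ge n. \tag{12}$$

**Lemma 6.1.** *The matrix $X$ is $C$-regular. Suppose the inputs of an operation are $\ell$-regular. Suppose also that the sum of its absolute coefficients, or the bounds on $\theta,\theta',\theta''$, are at most $2^\ell$. Then the output is $C\ell$-regular.*

*Proof.* The first claim follows from (12), and operation 1 is immediate. For operation 2, write

$$\Delta_a(YX^\top)=(\Delta_aY)X^\top+Y(\Delta_aX)^\top+(\Delta_aY)(\Delta_aX)^\top .$$

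The first two terms define operators of norm at most $\|\nabla Y\|\|X\|$ and $C\|Y\|$. For $a=(j,\mu)$, the pairing of the third term with $H$ is at most $C\|\nabla Y\|$ times the norm of column $j$ of $H$. Its operator norm is therefore at most $C\sqrt m\,\|\nabla Y\|$. The other multiplication is treated in the same way.

For operation 3, Taylor expansion at entry $a'$ gives

$$\Delta_a\theta(S,Y)_{a'}=\theta'(S,Y)_{a'}\,\Delta_aY_{a'}+O\big(2^\ell(\Delta_aY_{a'})^2\big)+O\big(2^\ell\mathbf 1_{a=a'}\big).$$

The array $((\Delta_aY_{a'})^2)_{a,a'}$ has row and column sums at most $\|\nabla Y\|^2$. Schur's test bounds the new Jacobian by $C2^\ell(1+\|\nabla Y\|)^2$. Centering does not increase it. After centering the expectation is zero by permutation symmetry, so (12) controls the operator norm. Hölder's inequality finishes the proof. □

### 6.2 Making the error fall faster than the regularity

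**Lemma 6.2.** *Let $1<\alpha<\alpha_\nu(f)$. There are $\kappa\in(0,1]$ and $h_0\in\mathbb R$ with the following property. For any $C_0,\zeta>0$, there are $\ell\ge1$ and $\varepsilon>0$ with $2^{C_0\ell}\varepsilon\le\zeta$, an $\ell$-regular square program $B$, and a matrix function $N$, such that*

$$S_{i\mu}\big((BX)_{i\mu}/\sqrt n+h_0-N_{i\mu}\big)\ge\kappa/2\quad\text{for all }i,\mu,\qquad\mathbb EN_{i\mu}^2\le\varepsilon^2$$

*for large $n$. The matrix $B$ is symmetric if $\nu=2$. The function $N$ commutes with permutations, and $N$ minus the mean of its entries is $\ell$-regular.*

*Proof.* *Initial approximation.* Let $\mathcal P$ be the linear space of limits of programs that lie in $\mathcal G$. Let $A_0$ be the restriction of $A$ to $\mathcal J$. Since $A_0$ is bounded below, $P$ is a norm limit of polynomials $Q$ in $A_0A_0^*$ without constant term. Each such $Q$ is implemented by programs. By the invariance in Section 5.2, it sends $\xi$, or any $\eta\in\mathcal B$, to a scalar multiple of itself plus an element of $\mathcal G$. In particular, $g_0\in\overline{\mathcal P}$ by (8).

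Let $x\in\overline{\mathcal P}$ be a unit vector. Approximate $x$ by $x'\in\mathcal P$, and the hinge by a bounded smooth $\theta$. The $\mathcal B$-component $\eta'$ of $\theta(s,x')$ then approximates $\eta(x)$. It is the limit of a program, since it arises by subtracting a combination of $1,\xi,x'$. It follows that $U\eta(x)\in\overline{\mathcal P}$. Thus $\Psi$ preserves the unit sphere of $\overline{\mathcal P}$, and its fixed point lies there.

Put $h_0=\mathbb Ev$. By (9), $v$ is approximated arbitrarily well by

$$F_0=h_0+Q(\alpha a\xi+\eta'/\delta)=h_0+Aj_0,$$

where $j_0\in\mathcal J$ is the limit of a program. For each value of $s$, the variable $F_0$ is a smooth Lipschitz function of two elements of $\mathcal P$. Choosing $\Lambda$ large, we can make $\|\operatorname{dist}(sF_0,[\kappa,\Lambda])\|_{L^2}$ as small as we wish.

*Iteration.* Put $t_k=2^{-k-3}\kappa$ and $I_0=[\kappa,\Lambda]$, and let $I_{k+1}$ be the $2t_k$-neighborhood of $I_k$. All these intervals lie in $[\kappa/2,\infty)$. Choose a smooth $\psi_k$ that is the identity on $I_k$, takes values within $t_k$ of $I_k$, and has $0\le\psi_k'\le1$ and $|\psi_k''|\le C/t_k$.

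Suppose $F_k=h_0+Aj_k$ is a smooth Lipschitz function of $s$ and $x_1,\dots,x_{k+2}\in\mathcal P$. Define

$$u_k=s\psi_k(sF_k)-F_k,\qquad\varepsilon_k=\|\operatorname{dist}(sF_k,I_k)\|_{L^2}\ge\|u_k\|_{L^2}.$$

The Gaussian component of $u_k$ is $\tilde x=\sum_i\mathbb E[\partial_iu_k]\,x_i\in\mathcal P$. Hence $\eta_k=u_k-\mathbb E[u_k\mid s]-\tilde x\in\mathcal B$ is the limit of a program. Set

$$j_{k+1}=j_k+\sqrt\alpha\,(\eta_ke+e\eta_k).$$

The increment is $2\alpha$ times the reversal-invariant part of $A^*\eta_k$, so it too is the limit of a program. Its image under $A$ is $\eta_k+\sqrt\alpha\,(\eta_kee+e\eta_ke)$. Therefore

$$F_{k+1}=s\psi_k(sF_k)-\mathbb E[u_k\mid s]+x_{k+3},\qquad x_{k+3}=\sqrt\alpha\,(\eta_kee+e\eta_ke)-\tilde x\in\mathcal P .$$

The second term is bounded by $C\varepsilon_k$. The third is a centered Gaussian of standard deviation at most $C\varepsilon_k$. Thus

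$$\varepsilon_{k+1}\le\big\|(|x_{k+3}|+C\varepsilon_k-t_k)_+\big\|_{L^2}\le\exp(-ct_k^2/\varepsilon_k^2)\qquad\text{if }\varepsilon_k\le ct_k .$$

If $\varepsilon_0$ is small enough, induction gives $\varepsilon_k\le ct_k^2$ and $\varepsilon_{k+1}\le e^{-1/\varepsilon_k}$ for all $k$.

The Lipschitz constant of $F_k$ in each $x_i$ does not increase with $k$, so the coefficients $\mathbb E[\partial_iu_k]$ stay bounded. Each step uses a bounded number of operations. By Lemma 6.1, all programs of step $k$ are $\ell_k$-regular with $\ell_k=C^k\ell_0$. Since $1/\varepsilon_k$ grows as a tower, $2^{C_0\ell_k}\varepsilon_k\to0$.

Take $k$ large. Let $B$ be the program for $j_k$, symmetrized if $\nu=2$. With $F=BX/\sqrt n+h_0$, put $N=F-S\odot\psi_k(S\odot F)$. This matrix has limit $-u_k$, and the stated properties follow. □

### 6.3 Splitting the residual

**Lemma 6.3.** *Let $N$ commute with permutations, and let $N$ minus the mean of its entries be $\ell$-regular. Suppose also that $\|\,\|\nabla N\|\,\|_{L^q}\le(2q/n)^\ell$ for $q\ge n$, and that $\mathbb EN_{i\mu}^2\le\varepsilon^2$ with $\varepsilon$ small. For every $t\in(0,1]$, with probability tending to one there is a matrix $E$ with*

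$$\|N-E\|_\infty\le t+2\varepsilon,\qquad\|E\|\le(2^\ell/t)^C\varepsilon^{1/4}\sqrt n .$$

The residual of Lemma 6.2 satisfies the additional Jacobian hypothesis. Indeed, the proof of Lemma 6.1 bounds the Jacobian of an entrywise image before centering.

*Proof.* Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(x)=\min\{x_+/t,1\}$. Then $|x-\psi(x)+\psi(-x)|\le t$ and $0\le\mathbb E\psi(\pm N_{i\mu})\le\varepsilon$. It suffices to bound the norm of $Y=\psi(N)-\mathbb E\psi(N)$, since the same argument applies to $-N$.

By Schur's test and (12), the variables $\|\nabla N\|$, $\|\nabla Y\|$ and $\|Y\|/\sqrt n$ have $L^{2n}$ norms at most $L=(2^\ell/t)^C$. Put $\lambda=\varepsilon^{3/4}$. Split unit vectors as $u=u_1+u_2$ and $v=v_1+v_2$, where $u_1,v_1$ keep the $\lceil\lambda n\rceil$ largest coordinates. Then

$$u^\top Yv\le\|Y^\top u_1\|+\|Yv_1\|+u_2^\top Yv_2 .$$

*Sparse terms.* By permutation symmetry, all off-diagonal entries of $\mathbb EYY^\top$ are equal. This matrix has norm at most $L^2n$, so those entries are $O(L^2)$. Hence

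$$\mathbb E\|Y^\top u_1\|^2\le\varepsilon^2m+CL^2\lambda n .$$

A norm is a supremum of linear functionals, and testing at the maximizer gives $V_+(\|Y^\top u_1\|)\le\|\nabla Y\|^2$. Apply (3) with $q=C\lambda\log(1/\lambda)n$. This pays for all supports and for a $1/2$-net on each. Uniformly in $u_1$, we obtain $\|Y^\top u_1\|\le C(\varepsilon+L\lambda^{1/3})\sqrt n$. The same argument bounds $\|Yv_1\|$.

*Flat term.* The vectors $u_2,v_2$ lie in cubes of half-width $(\lambda n)^{-1/2}$. It suffices to consider the $2^{n+m}$ pairs of vertices. The matrix

$$H=u_2v_2^\top+(\lambda n)^{-1}\mathbf 1\mathbf 1^\top$$

has entries in $[0,2/(\lambda n)]$. By (11), the added constant changes $\langle H,Y\rangle$ by one random variable of $L^2$ norm $O(L/\lambda)$, common to all pairs.

Convexity of $\psi$ and nonnegativity of $H$ give

$$-\Delta_a\langle H,Y\rangle\le-\langle H\odot\psi'(N),\Delta_aN\rangle .$$

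Since $|\psi'(x)|\le|x|/t$,

$$V_+(\langle H,Y\rangle)^{1/2}\le\frac{2\,\|\nabla N\|\,\|N\|_F}{\lambda nt}.$$

By (3), the $L^{2n}$ norm of $\|N\|_F$ is at most $C\varepsilon n+CL\sqrt n$. Another use of (3) gives, for large $n$,

$$\|\langle H,Y\rangle_+\|_{L^n}\le\frac{CL\varepsilon\sqrt n}{\lambda t}.$$

Markov's inequality absorbs the union over vertices at the cost of a constant factor. Finally, $\lambda^{1/3}=\varepsilon/\lambda=\varepsilon^{1/4}$. □

## 7 Closing the argument below capacity

All statements in this section hold with probability tending to one.

### 7.1 An exact network

Apply Lemma 6.3 with $t=\kappa/8$ to the residual of Lemma 6.2. For any prescribed $\zeta_0>0$, we may arrange that $\varepsilon\le\zeta_0$ and $\|E\|\le\zeta_0\sqrt n$. Take $J_1$ from Corollary 4.4 applied to $-E$, and put

$$J=B/\sqrt n+J_1,\qquad h=h_0\mathbf 1 .$$

This network is admissible, and each of its margins is at least $\kappa/2-\kappa/8-C\zeta_0$. Set $\kappa_0=\kappa/4$. Fix $\zeta_0$ so small that

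$$S_{i\mu}\big((JX)_{i\mu}+h_0\big)\ge\kappa_0\quad\text{for all }i,\mu,\qquad\|J_1\|\le\frac{\kappa_0}{4d_f}. \tag{13}$$

This fixes $B$ and $\ell$. In particular, $\|J\|$ is bounded independently of $n$.

Let $\rho_1$ be small, and apply (11) to $u^\top Bv$ with $q=C\rho_1\log(1/\rho_1)n$. This pays for all sets $T$ of size at most $2\rho_1n$ and for $1/4$-nets on each. The matrix $\mathbb EB$ is a multiple of $\mathbf 1\mathbf 1^\top-I$ of norm at most $2^\ell\sqrt n$. Altogether,

$$\|B_{T,T}\|\le C2^\ell\sqrt{\rho_1\log(1/\rho_1)\,n}.$$

We can therefore fix $\rho_1>0$ such that

$$\|J_{T,T}\|\le\frac{\kappa_0}{2d_f}\qquad\text{whenever }|T|\le2\rho_1n. \tag{14}$$

### 7.2 Parallel recovery

Consider a standardized state $X^\mu+z$, where $X^\mu$ is a memory and $z$ is supported on an error set $T$ with $0<|T|\le\rho_1n$. Then $\|z\|^2=d_f^2|T|$.

A neuron can be wrong after one update only if $|(Jz)_i|\ge\kappa_0$. Let $T'$ be any set of at most $|T|$ such neurons. By (14), applied to $T\cup T'$,

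$$\kappa_0^2|T'|\le\|J_{T',T}\|^2d_f^2|T|\le\kappa_0^2|T|/4 .$$

So at most $|T|/4$ neurons are wrong after the update. The network corrects $\rho_1n$ errors.

### 7.3 Asynchronous recovery

Let $\nu=2$. The energy $\mathsf H(x)=-\frac12x^\top Jx-h^\top x$ decreases strictly at every flip. We have

$$\mathsf H(X^\mu+z)-\mathsf H(X^\mu)=d_f\sum_{i\in T}\big|(JX)_{i\mu}+h_0\big|-\tfrac12z^\top Jz .$$

For $|T|\le\rho_1n$, this is at least $\frac34d_f\kappa_0|T|$ by (13) and (14). It is at most $C'\sqrt{n|T|}$, where $C'$ is independent of $n$ and $\mu$.

Choose $\rho\le\rho_1/2$ with $C'\sqrt\rho<d_f\kappa_0\rho_1/2$. A trajectory starting within distance $\rho n$ of the memory never reaches distance $\lfloor\rho_1n\rfloor$. It makes finitely many flips. If every neuron is updated infinitely often, its final state is a fixed point. By Section 7.2, that fixed point is the memory. This proves Theorem 1.1(a).

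## 8 Closing the argument above capacity

### 8.1 Storing networks have spread fields

With probability tending to one,

$$\|w^\top X+t\mathbf 1^\top\|_1\ge cm\,(\|w\|^2+t^2)^{1/2}\qquad\text{for all }w\in\mathbb R^n,\ t\in\mathbb R. \tag{15}$$

To see this, delete any $\lceil\zeta m\rceil$ memories. Apply (4) to the rest of $X^\top$, with one extra independent column shifted by $\lambda\mathbf 1$. Give that column the coefficient $t/\lambda$, and let $\lambda\to\infty$. The bound (4) is uniform in $\lambda$, so the remaining coordinates of $w^\top X+t\mathbf 1^\top$ have norm at least $c\sqrt m\,\|w\|$, except with exponentially small probability.

For small $\zeta$ this survives the union over deleted sets. Since $\|X\|\le C\sqrt n$, the same norm is also at least $c\sqrt m\,|t|$. Deleting the largest coordinates now gives (15).

Let $(J,h)$ be an admissible storing network. Put $F=JX+h\mathbf 1^\top$ and $\varrho_i=(\|J_i\|^2+h_i^2)^{1/2}>0$. We claim that it can be normalized so that

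$$\operatorname{rms}(\varrho)=1,\qquad\operatorname{rms}(F)\le C,\qquad\|F\|_1\ge c\,nm. \tag{16}$$

For $\nu=1$, rescale each row to have $\varrho_i=1$ and use (15).

For $\nu=2$, let $\Gamma$ be the off-diagonal part of $XX^\top/m$. Given row $i$ of $X$, the entries $\Gamma_{ij}$ are independent, centered and subgaussian at scale $m^{-1/2}$. Fix a small $\zeta$. A union bound gives, with probability tending to one and for all $i$,

$$\|\Gamma_i\|\le C,\qquad\max_{|T|=\lceil\zeta n\rceil}\|\Gamma_{i,T}\|\le C\sqrt{\zeta\log(1/\zeta)},\qquad\langle X_i,\mathbf 1\rangle=o(m).$$

Since $F$ and $X$ have the same signs, (15) gives

$$c\varrho_i\le\langle F_i,X_i\rangle/m=\langle J_i,\Gamma_i\rangle+o(1)\varrho_i .$$

Let $T$ index the $\lceil\zeta n\rceil$ largest $\varrho_j$. For small $\zeta$ we obtain $\varrho_i\le C\|J_{i,T^c}\|$ for every $i$. Square, sum, and use symmetry:

$$\|\varrho\|^2\le C\sum_{j\notin T}\varrho_j^2\le\frac{C\|\varrho\|_1^2}{\zeta n}.$$

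Together with (15), this gives (16) after one global rescaling.

### 8.2 The contradiction

Let $\alpha>\alpha_\nu(f)$, and take $y$ from Proposition 5.3(b). Choose a finite combination $y'\in\mathcal H$ within $\varepsilon$ of $y$, and put $Y=Z_{y'}$. Let $W$ be the off-diagonal part of $\sqrt n\,YX^\top/m$, symmetrized if $\nu=2$.

Since $A^*y\perp\mathcal J$, Lemma 5.1 and Markov's inequality show that, with probability at least $1-C\varepsilon-o(1)$, each of

$$(\kappa-S\odot Y)_+,\qquad W,\qquad Y\mathbf 1/m$$

has root mean square at most $\sqrt\varepsilon$. On this event, a storing network normalized as in (16) would satisfy

$$c\kappa-C\sqrt\varepsilon\ \le\ \frac{\langle Y,F\rangle}{nm}\ =\ \frac{\langle\sqrt n\,J,W\rangle}{n^2}+\frac{\langle h,Y\mathbf 1/m\rangle}n\ \le\ 2\sqrt\varepsilon .$$

This is impossible for small $\varepsilon$. As $\varepsilon$ is arbitrary, the storage probability tends to zero. This proves Theorem 1.1(b).

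## 9 The sparse limit

**Corollary 9.1.** *For both $\nu=1$ and $\nu=2$, we have $\alpha_\nu(f)\sim1/(2f\log(1/f))$ as $f\to0$.*

*Proof.* Evaluate (1) and (2) at $\alpha=\alpha_\nu(f)$, and write $\tau=\tau_-$. There $\Sigma\ge0$, so $r(\tau_+)\le r(-\tau)=r(\tau)+\tau$. The first equation of (1) gives $(1-2f)r(\tau)\le f\tau$. Hence $\tau\to\infty$, and the second equation gives $\alpha\to\infty$.

The condition $D=0$ now reads $\tau+\tau_+=(\nu-1+o(1))\,r(\tau_+)$. This forces $\tau_+\to-\infty$ and $r(\tau_+)\sim-\tau_+\sim\tau/\nu$. Thus $r(\tau)\sim f\tau/\nu$.

The asymptotics $r(\tau)\sim\varphi(\tau)/\tau^2$ and $\Phi(-\tau)\sim\tau r(\tau)$ give $\tau^2\sim2\log(1/f)$ and $1/(\nu\alpha)\sim f\tau^2/\nu$. □

For $\nu=1$ this is Gardner's asymptotic formula [G]. The same expression arose for symmetric Hebbian weights with approximate retrieval [TF]. The convergence is slow, as the following rounded solutions of (1) and (2) indicate.

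| $f$ | $\alpha_1(f)$ | $\alpha_2(f)$ | Ratio |
|---|---|---|---|
| $0.5$ | $2$ | $1.63$ | $0.82$ |
| $0.1$ | $3.91$ | $2.95$ | $0.75$ |
| $0.01$ | $19.3$ | $14.7$ | $0.76$ |

## 10 Limits and next steps

The activity and the load are fixed before $n$ tends to infinity. Corollary 9.1 takes $f\to0$ afterward. Nothing is claimed at the critical load, and the decimal values are not used in any proof.

The radius $\rho$ is positive but may be extremely small, and the proof gives no useful dimension threshold. Asynchronous recovery is proved only for symmetric networks. Spurious fixed points outside the recovery balls are not excluded.

Theorem 1.1 shows that the best load at correction radius $\rho n$ tends to $\alpha_\nu(f)$ as $\rho\downarrow0$. The natural next problem is to find the rate of this convergence. It would require a quantitative form of Section 6 and an upper bound on basins that holds for every storing network.
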